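\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gh}{\hat\GG_{n,b}^B}
\newcommand{\Gt}{\tilde\GG_{n,b}^B}
\newcommand\weakP[1]{\ \overset{\PP}{\underset{#1}{\rightsquigarrow}}\ }

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\Large\bf A short consistency proof for the\\ subsampled double bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent Abstract: The subsampled double bootstrap (SDB) of \cite{svs} measures the precision of an estimator by drawing many small subsets of a large data set and resampling each of them once. The main theorem of that article asserts consistency for $\beta$-mixing time series, uniformly over a VC class of functions. We give a short proof from textbook tools. Its idea is to condition on the resampling weights instead of the data, after which a single entropy integral yields tightness. If blocks are wrapped around the subset, or if the resample is centered at its conditional mean, the block length $L$ and the subset size $b$ need only satisfy $L\to\infty$ and $L/b\to0$, which is weaker than the original assumptions. If neither is done, the original statement needs a correction: for a nonzero limit process and sample size $n$, it holds if and only if $nL/b^2\to0$.

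\medskip
\noindent Keywords: Absolute regularity, Block bootstrap, Empirical process, Maximal inequality

\section{Introduction}

Resampling a very large data set is expensive, because every bootstrap replicate costs about as much as the original analysis. The bag of little bootstraps of \cite{blb} lowers this cost by drawing resamples of the full size $n$ from a few subsets of a much smaller size $b$. \cite{svs} (SVS, hereafter) proposed to use many subsets with one resample each, and named this scheme the subsampled double bootstrap (SDB). For time series, a subset is a stretch of consecutive observations, and it is resampled in blocks of length $L$ as in \cite{kunsch}.

The main result of SVS, their Theorem 6.1, is a conditional functional central limit theorem for the time series SDB. Its proof follows \cite{rad1996a} and conditions on the data, so that the resampled blocks become independent. The price is that all variances become random and must be controlled uniformly, with a rate. SVS obtain this control from two estimates inside the proof of Radulovi\'c's Lemma 3. They combine it with a truncation of the function class, Bernstein's inequality, restricted chaining in an Orlicz norm, and a second, random net. These steps lead to three rate conditions that link $n$, $b$ and $L$. We know of no other proof of the theorem.

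In this article we condition the other way round. Once the positions of the blocks are fixed, the SDB process is an empirical process of the original series with deterministic weights. The covariance inequality for mixing sequences bounds its variances whatever the weights are, and we show that its modulus of continuity is controlled by their $p$th moment alone. Thus the block structure plays no part in tightness. The proof uses no truncation, no Bernstein inequality and no uniform estimate of bootstrap variances. It also quotes no bootstrap theorem and no empirical process theorem for dependent data.

The weights also expose a point where the original statement must be repaired. SVS rely on estimates for blocks that wrap around the end of the subset, and treat the passage to ordinary blocks as negligible. This is correct for $b=n$, but in general the passage produces a term of order $\sqrt{nL}/b$, which their assumptions allow to diverge. We prove the theorem for wrapped blocks on the whole original range of parameters and beyond. For ordinary blocks we prove it on the same range after exact centering, and we find the precise range in which the original centering works.

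The article is arranged as follows. Section \ref{sec:ind} briefly treats independent data. Section \ref{sec:ts} describes the time series SDB in terms of weights, and Section \ref{sec:dep} states the main theorem and relates its proof to earlier work. Section \ref{sec:disc} contains some closing comments. All proofs are in the Appendix.

\section{Theory for independent data}\label{sec:ind}

Throughout, the observations $X_t$ take values in a Euclidean space and have marginal law $P$. We let $\Fc$ be a class of measurable real functions, write $\bar f := f-Pf$, and denote by $\ell^\infty(\Fc)$ the space of bounded functions on $\Fc$. Limits are taken as $n\to\infty$, and $b\le n$.

For i.i.d.\ data, the subset is chosen through a uniform random permutation $R$ of $\{1,\dots,n\}$, and the resample through a vector $W\sim\mathrm{Multinomial}_b(n,1/b,\dots,1/b)$. The data, $R$ and $W$ are independent coordinates of a product space, and the SDB process is
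\[
\Gh(f) := \frac1{\sqrt n}\sum_{t=1}^b (W_t-n/b)f(X_{R^{-1}(t)}).
\]

\begin{theorem}\label{th:iid}
Let the $X_t$ be i.i.d., let $\Fc$ be $P$-Donsker, and let $b\to\infty$. Then $\Gh\weakP{W,R}\GG$ in $\ell^\infty(\Fc)$, where $\GG$ is the tight centered Gaussian process with covariance $P(\bar f\bar g)$.
\end{theorem}

The arrow denotes weak convergence given the data, in probability; the definition is recalled in Section \ref{sec:prelim}. This is Theorem 3.1 of SVS without its measurability assumption. SVS deduce it from the bootstrap theorem 3.6.3 of \cite{vw}. For completeness, Section \ref{sec:proof1} gives a direct proof by the classical argument behind the multiplier inequality [\cite{vw}, Lemma 2.9.1]. That argument conditions on the weights, and it is the model for our treatment of time series.

\section{SDB for time series data}\label{sec:ts}

Now let $\{X_t\}_{t\in\Z}$ be strictly stationary. Fix $L\le b$ and write $n=KL+\ell$ with $0\le\ell<L$. One iteration of the SDB has three steps, in which $J$, $S$ and the data are independent.
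\begin{enumerate}
\item Draw $J$ from $\{0,\dots,n-b\}$ and take the subset $X_{J+1},\dots,X_{J+b}$. The law of $J$ will not matter.
\item Draw $S=(s_1,\dots,s_{K+1})$, with i.i.d.\ entries that are uniform on $\{0,\dots,N-1\}$. The $k$th block consists of the positions $s_k+1,\dots,s_k+L$, and block $K+1$ is cut after $\ell$ positions. For \emph{ordinary blocks}, $N:=b-L+1$. For \emph{wrapped blocks} [\cite{pr1992}], $N:=b$ and positions are read modulo $b$.
\item Let $W_t$ be the number of blocks that contain position $t$. The resample holds $W_t$ copies of $X_{J+t}$.
\end{enumerate}
Put $\mu_t:=\E W_t$. The SDB process and its exactly centered version are
\[
\Gh(f) := \frac1{\sqrt n}\sum_{t=1}^b (W_t-n/b)f(X_{J+t}),\qquad
\Gt(f) := \frac1{\sqrt n}\sum_{t=1}^b (W_t-\mu_t)f(X_{J+t}).
\]
Each $W_t$ is a sum of independent Bernoulli variables, one for each block, and
\begin{equation}\label{eq:weights}
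\sum_{t=1}^b W_t=\sum_{t=1}^b\mu_t=n,\qquad \mu_t\le n/N .
\end{equation}
For wrapped blocks $\mu_t=n/b$ for all $t$, so the two processes coincide. For ordinary blocks $\mu_t=n/N$ when $L\le t\le N$, while positions near the two ends are drawn less often.

\section{Theory for dependent data}\label{sec:dep}

Let $\beta(k)$ denote the $\beta$-mixing coefficient of $\sigma(X_t,t\le0)$ and $\sigma(X_t,t\ge k)$. By a VC class we mean a VC-subgraph class, and permissibility is the measurability condition of \cite{kos}, pages 228--229.

\begin{theorem}\label{th:main}
Let $\Fc$ be a permissible VC class whose envelope $F$ satisfies $PF^p<\infty$ for some $p>2$. Let $\beta(k)=O(k^{-q})$ for some $q>p/(p-2)$, and suppose that
\[
L\to\infty,\qquad L/b\to0 .
\]
Let $\GG$ be the tight centered Gaussian process in $\ell^\infty(\Fc)$ with
\[
\E[\GG(f)\GG(g)]=\sum_{t\in\Z}\cov(f(X_1),g(X_t)).
\]
\begin{enumerate}
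\item[(a)] For both kinds of blocks, $\Gt\weakP{J,S}\GG$. In particular, $\Gh\weakP{J,S}\GG$ for wrapped blocks.
\item[(b)] For ordinary blocks, $\Gh\weakP{J,S}\GG$ if $nL/b^2\to0$.
\item[(c)] The condition in (b) is also necessary, unless $\GG=0$ almost surely.
\end{enumerate}
\end{theorem}

SVS make the same assumptions on $\Fc$ and take $\beta(k)\le k^{-q}$. Besides $L\to\infty$, they require
\begin{equation}\label{eq:svs}
L=O(b^\rho),\qquad n^{-1/2}Lb^\gamma=o(n^{-\kappa}),\qquad n^{1/2}=O(b^{(p-1)\gamma})
\end{equation}
for some $\kappa,\gamma>0$ and $0<\rho<(p-2)/(2p-2)$. The first of these conditions already gives $L/b\to0$. For $b=n$, Theorem \ref{th:main} contains the block bootstrap theorem of \cite{rad1996a}, with $L=o(n)$ in place of $L=O(n^\rho)$.

The proof is in Section \ref{sec:proof2}, and its ingredients have the following sources. Coupling with independent blocks, followed by symmetrization, is the method of \cite{ay} for the unweighted empirical process. Bounding a random metric in terms of the process itself goes back to the square root trick in \cite{gz}; we use the form based on the contraction principle, as in \cite{gk}. The block bootstrap is written with the weights $W_t$ in \cite{bz}, among others. Closest to our treatment of tightness are \cite{pn}, who study weighted $\beta$-mixing empirical processes, and \cite{hr}, who insert bootstrap multipliers as random weights in a maximal inequality. Both work with bracketing conditions and multiplier bootstraps. For the finite-dimensional laws we use the Mallows metric argument of \cite{bf}, and we view the block bootstrap as a convolution of the subsampling distribution, as in \cite{prw} and \cite{tpn}. That part of the result is essentially known; see also \cite{rad1996b}. Our contribution is the weighted inequality \eqref{eq:max} for VC classes, its short proof, its use for the block bootstrap, and the threshold in (b) and (c).

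\begin{remark}\label{rem:counter}
Theorem 6.1 of SVS is stated for $\Gh$ with ordinary blocks under \eqref{eq:svs}, and in that form it is false. Take i.i.d.\ standard normal data and the single function $f(x)=x$, with $b=\lfloor n^{1/2}\rfloor$ and $L=\lfloor b^{1/4}\rfloor$. Then \eqref{eq:svs} holds with $p=4$, $\rho=1/4$, $\gamma=1/3$ and $\kappa=1/5$. However, $\Gh(f)-\Gt(f)$ is centered normal with variance $n^{-1}\sum_t(\mu_t-n/b)^2\sim\frac23 nL/b^2\to\infty$. By (a), $\Gh(f)$ is therefore not even bounded in probability. The cause is the familiar edge bias of moving blocks [\cite{lahiri}], magnified by a resample that is much longer than the subset.
\end{remark}

\begin{remark}
Our indexing follows Algorithm 2 of SVS. Read literally, their Section 6 draws blocks from the $b+1$ observations $X_J,\dots,X_{J+b}$ and centers at the mean of the last $b$. The resulting process differs from $\hat\GG^B_{n,b+1}$ by a term that is free of $S$ and has expected supremum $O(\sqrt n/b)$. This adds only $O(L^{-1/2})$ to the negligible term $B_1$ in \eqref{eq:bias}, so (b) and (c) hold for that reading too.
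\end{remark}

\section{Discussion}\label{sec:disc}

The proof separates the roles of the assumptions. Tightness needs only a moment bound on each weight, and the conditions $L\to\infty$ and $L/b\to0$ serve to identify the limit. With wrapped blocks or exact centering, $b$ may grow arbitrarily slowly compared with $n$.

For practice, the results favor wrapping the blocks, or computing the subset estimate with the weights $\mu_t$. The proof of (c) shows that otherwise the variance of $\Gh(f)$ is inflated, to first order, by the factor $1+\frac23nL/b^2$. For $n=100000$, $b=5000$ and $L=50$, one of the designs simulated by SVS, this factor is about $1.13$.

\section{Appendix: Proofs of theoretical results}

\subsection{Two facts common to both proofs}\label{sec:prelim}

Let $\HH_n$ be one of the bootstrap processes above. Let $V$ stand for the resampling variables $(W,R)$ or $(J,S)$, and $\E_V$ for the expectation over $V$ alone, which is a finite sum. Write $\BL_1$ for the $1$-Lipschitz functions bounded by $1$. Stars denote outer expectations and measurable majorants or minorants. By definition [\cite{kos}, Section 2.2.3], $\HH_n\weakP{V}\GG$ means that
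\[
\sup_{h\in\BL_1}|\E_Vh(\HH_n)-\E h(\GG)|\qquad\text{and}\qquad \E_V[h(\HH_n)^*-h(\HH_n)_*]
\]
tend to zero in outer probability, the second for each $h\in\BL_1$.

Suppose that $\Fc$ is totally bounded for a semimetric $\varrho$, and that $\GG$ has uniformly $\varrho$-continuous paths. Put $\|z\|_\delta:=\sup\{|z(f)-z(g)|:\varrho(f,g)\le\delta\}$. Our first fact is that it suffices to prove the following two statements.
\begin{enumerate}
\item[(i)] For every finite vector $\ff$ of elements of $\Fc$,
\[
\E\sup_{h\in\BL_1}|\E_Vh(\HH_n(\ff))-\E h(\GG(\ff))|\to0 .
\]
\item[(ii)] $\lim_{\delta\to0}\limsup_{n\to\infty}\E^*\|\HH_n\|_\delta=0$.
\end{enumerate}
Indeed, let $\pi$ send each $f$ to a nearest point of a finite $\delta$-net. For $h\in\BL_1$ we have $|h(z)-h(z\circ\pi)|\le 2\wedge\|z\|_\delta$, and $h(z\circ\pi)$ is a $\BL_1$ function of finitely many coordinates of $z$. So by (i), the outer expectation of the first quantity in the definition is at most $\E^*\|\HH_n\|_\delta+\E[2\wedge\|\GG\|_\delta]+o(1)$. That of the second is at most $2\E^*\|\HH_n\|_\delta$. Now let $n\to\infty$ and then $\delta\to0$.

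The subset has the same law for every fixed value of $R$ or $J$. Averaging over that value leaves the expectation in (ii) unchanged, and by the triangle inequality it does not increase the one in (i). \emph{Hence we may take the subset to be $X_1,\dots,X_b$}, and we do so from now on. For real numbers $w_1,\dots,w_b$ define
\[
\GG^w(f):=\frac1{\sqrt b}\sum_{t=1}^b w_t\bar f(X_t).
\]

The second fact concerns the Mallows distance $d_2(Q,Q')$, the smallest $L^2$ distance between two random vectors with laws $Q$ and $Q'$. Convergence in $d_2$ is equivalent to weak convergence together with convergence of $\int|z|^2$ [\cite{bf}, Lemma 8.3]. Let $T_KQ$ be the law of $K^{-1/2}\sum_{k=1}^K(\xi_k-\E\xi_k)$, where the $\xi_k$ are i.i.d.\ with law $Q$. Taking $K$ independent copies of an optimal pair and adding variances, we get
\begin{equation}\label{eq:mallows}
d_2(T_KQ,T_KQ')\le d_2(Q,Q')\qquad\text{for all }K\ge1 .
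\end{equation}

\subsection{Proof of Theorem \ref{th:iid}}\label{sec:proof1}

Take $\varrho(f,g)^2:=\Var(f(X_1)-g(X_1))$, which has the required properties because $\Fc$ is Donsker.

\medskip\noindent\textit{Proof of (i).}
Let $Q$ be the law of $\ff(X_1)$ and $Q_n$ the empirical law of $\ff(X_1),\dots,\ff(X_b)$. Given the data, $\Gh(\ff)$ has law $T_nQ_n$. By \eqref{eq:mallows} and the strong law, $d_2(T_nQ_n,T_nQ)\to0$ almost surely. By the central limit theorem, $T_nQ$ tends weakly to the law of $\GG(\ff)$.

\medskip\noindent\textit{Proof of (ii).}
Put $\omega_k(\delta):=\E^*\|f\mapsto\sum_{t\le k}\bar f(X_t)\|_\delta$, which is nondecreasing in $k$ by Jensen's inequality. The Donsker property gives $\lim_{\delta\to0}\limsup_k\omega_k(\delta)/\sqrt k=0$ [\cite{vw}, Corollary 2.3.12]. Hence for each $\eta>0$ there are $\delta$ and $k_0$ with $\omega_k(\delta)\le\eta(\sqrt k+\sqrt{k_0})$ for all $k$.

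The weights $w_t:=\sqrt{b/n}\,(W_t-n/b)$ sum to zero, so $\Gh=\GG^w$. Fix them, let $k(u):=\#\{t:|w_t|>u\}$, and write $w_t=\int_0^\infty(I\{w_t>u\}-I\{w_t<-u\})\,du$. The integrands are step functions, so the triangle inequality gives
\[
\E_X^*\|\GG^w\|_\delta\le\frac2{\sqrt b}\int_0^{\max_t|w_t|}\omega_{k(u)}(\delta)\,du
\le2\eta\Big(\int_0^\infty\sqrt{k(u)/b}\,du+\sqrt{k_0/b}\,\max_t|w_t|\Big).
\]
Since $W_t$ is binomial with mean $n/b\ge1$, we have $\E w_t^4\le4$. Therefore $\E k(u)/b\le1\wedge4u^{-4}$ and $\E\max_t|w_t|\le(4b)^{1/4}$. Averaging over $W$ yields $\limsup_n\E^*\|\Gh\|_\delta\le6\eta$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof2}

We may assume that $0\in\Fc$. Write $\|\cdot\|_2$ and $\|\cdot\|_p$ for the $L^2$ and $L^p$ norms of a random variable, or of a function under $P$. The sign $\lesssim$ hides constants that depend only on $\Fc$, $F$, $p$, $q$ and the law of the series. Permissibility makes the suprema below measurable on the completed probability spaces, so Fubini's theorem applies to them. Let $\Nc(u,d)$ be the covering number of $\Fc$ at radius $u$ for a semimetric $d$, and let $\eps_j$ be independent random signs, independent of everything else. We use the following classical results.

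\begin{enumerate}
\item[(T1)] \emph{Covariance inequality} [\cite{dav}]. If $\xi$ and $\xi'$ are functions of $(X_t)_{t\le s}$ and $(X_t)_{t\ge s+k}$, then $|\cov(\xi,\xi')|\lesssim\beta(k)^{1-2/p}\|\xi\|_p\|\xi'\|_p$. Our assumptions give $\sum_k\beta(k)^{1-2/p}<\infty$. So there is a constant $C_0$ such that, for all real $a_t$ and all $f\in L^p(P)$,
\begin{equation}\label{eq:var}
\E\Big(\sum_ta_t\bar f(X_t)\Big)^2\le C_0^2\|f\|_p^2\sum_ta_t^2 .
\end{equation}

\item[(T2)] \emph{Central limit theorem} [\cite{ibr}]. Under the same summability, $k^{-1/2}\sum_{t\le k}\bar\ff(X_t)$ converges to $\GG(\ff)$ in law, and its second moments converge too.

\item[(T3)] \emph{Berbee's coupling} [\cite{rio}, Lemma 5.1, applied successively]. Let $I_1,I_2,\dots$ be finite intervals of integers at mutual distance at least $m$. On an enlarged space there are independent vectors $(X'_t)_{t\in I_j}$, $j\ge1$, each of which has the law of $(X_t)_{t\in I_j}$ and differs from it with probability at most $\beta(m)$.

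\item[(T4)] \emph{Covering numbers} [\cite{vw}, Theorem 2.6.7]. There are constants $A,v$ such that $\Nc(u,L^r(\nu))\le(1+A\|F\|_{L^r(\nu)}/u)^v$ for $r\in\{1,p\}$, all $u>0$ and all finite measures $\nu$.

\item[(T5)] \emph{Symmetrization and contraction} [\cite{lt}, Lemma 6.3 and Theorem 4.12]. Independent processes $\xi_j$ satisfy $\E\sup|\sum_j(\xi_j-\E\xi_j)|\le2\E\sup|\sum_j\eps_j\xi_j|$. For $y$ ranging over a set of vectors whose entries are bounded by $\tau$, we have $\E\sup_y|\sum_j\eps_jy_j^2|\le4\tau\,\E\sup_y|\sum_j\eps_jy_j|$.

\item[(T6)] \emph{Dudley's bound} [\cite{vw}, Corollary 2.2.8]. A separable centered Gaussian or Rademacher process $\xi$ on $\Fc$ with $\|\xi(f)-\xi(g)\|_2\le d(f,g)$ satisfies
\[
\E\sup_{d(f,g)\le\eta}|\xi(f)-\xi(g)|\lesssim\int_0^\eta\sqrt{\log\Nc(u,d)}\,du .
\]

\item[(T7)] \emph{Moment inequality} [\cite{ros}]. A sum $\xi$ of independent Bernoulli variables with $\E\xi=\mu$ satisfies $\E|\xi-\mu|^p\lesssim\mu^{p/2}+\mu$.
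\end{enumerate}

Take $\varrho(f,g):=\|f-g\|_p$. By (T4), $\Fc$ is totally bounded. By \eqref{eq:var} and (T2), $\|\GG(f)-\GG(g)\|_2\le C_0\varrho(f,g)$, so (T4) and (T6) give a version of $\GG$ with uniformly $\varrho$-continuous paths. Thus (a) follows from (i) and (ii) for $\HH_n=\Gt$.

The key to (ii) is the following inequality, in which no resampling occurs. There is $c>0$ such that, for all $b\ge1$, all $\delta>0$ and all real $w_1,\dots,w_b$,
\begin{equation}\label{eq:max}
\E\|\GG^w\|_\delta\lesssim(\sqrt\delta+b^{-c})\Big(\frac1b\sum_{t=1}^b|w_t|^p\Big)^{1/p}.
\end{equation}
Note that for $\delta_0:=2\|F\|_p+1$, the supremum in $\|\cdot\|_{\delta_0}$ runs over all pairs $f,g\in\Fc$. We prove (i), (ii) and \eqref{eq:max} in turn, and then parts (b) and (c).

\medskip\noindent\textit{Proof of (i).}
Let $Z_s:=L^{-1/2}\sum_{i=1}^L\bar\ff(X_{s+i})$, with indices modulo $b$. Let $Q_n$ be the empirical law of $Z_0,\dots,Z_{N-1}$, and let $Q$ be the law of $\GG(\ff)$. Fewer than $L$ of the $Z_s$ wrap around, and the others have the law of $Z_0$. All have bounded second moments by \eqref{eq:var}. So (T2) gives
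\[
\E[Q_n\phi]=\E\phi(Z_0)+O(L/b)\to Q\phi
\]
for every bounded continuous $\phi$ and for $\phi(z)=|z|^2$.

For bounded $\phi$ we also have $\Var(Q_n\phi)=O(L/b)$. Indeed, only $O(Lb)$ pairs of blocks overlap or include a block that wraps around, and by (T1) the covariances of the other pairs add up to $O(b)$. Hence $Q_n\phi\to Q\phi$ in probability. This extends to $|z|^2=|z|^2\wedge\tau+(|z|^2-\tau)_+$, because $\E[Q_n(|z|^2-\tau)_+]$ tends to $Q(|z|^2-\tau)_+$, which is small for large $\tau$. Therefore $d_2(Q_n,Q)\to0$ in probability.

Since $Q$ is centered Gaussian, $T_KQ=Q$, and \eqref{eq:mallows} shows that $d_2(T_KQ_n,Q)\to0$ in probability. Finally, $\Gt(\ff)$ equals $\sqrt{KL/n}$ times a vector with conditional law $T_KQ_n$, plus the centered contribution of block $K+1$. The latter has second moment $O(L/n)$ by \eqref{eq:var}, and $KL/n\to1$. This proves (i).

\medskip\noindent\textit{Proof of (ii).}
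By \eqref{eq:weights}, the weights $w_t:=\sqrt{b/n}\,(W_t-\mu_t)$ sum to zero, so $\Gt=\GG^w$. For large $n$ we have $\mu_t\le2n/b$, and $n/b\ge1$, so (T7) gives $\E|w_t|^p\lesssim1$. The weights are independent of the data. Applying \eqref{eq:max} conditionally on them, and then Jensen's inequality, we obtain $\E\|\Gt\|_\delta\lesssim\sqrt\delta+b^{-c}$.

\medskip\noindent\textit{Proof of \eqref{eq:max}.}
By homogeneity, it suffices to prove $\E\|\GG^w\|_\delta\lesssim\sqrt\delta+b^{-c}$ when $\sum_t|w_t|^p\le b$. Then also $\sum_t|w_t|\le b$ and $\sum_tw_t^2\le b$. The condition $q>p/(p-2)$ says exactly that we can fix $\lambda$ with
\[
\frac1{2q}<\lambda<\frac12-\frac1p .
\]
Cut $\{1,\dots,b\}$ into consecutive intervals of length $m:=\lceil b^{\lambda p/(p-1)}\rceil$, the last possibly shorter. Treating odd and even intervals separately, we may assume that $w$ vanishes outside intervals $I_1,I_2,\dots$ of length at most $m$ and mutual distance at least $m$. Take $X_t'$ from (T3), and define independent centered processes $Y_j$ and random measures $\nu_j$ by
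\[
Y_j(f):=\frac1{\sqrt b}\sum_{t\in I_j}w_t\bar f(X'_t),\qquad
\nu_jf:=\frac1{\sqrt b}\sum_{t\in I_j}|w_t|\big(f(X'_t)+Pf\big).
\]
Then $|Y_j(f)|\le\nu_j|f|$. Put $U:=\max_j\nu_jF$ and $a:=1/2-1/p-\lambda>0$. H\"older's inequality gives both
\begin{align}
\E\Big\|\GG^w-\sum_jY_j\Big\|_\delta
&\le\frac2{\sqrt b}\sum_j\sum_{t\in I_j}|w_t|\,\E\big[(F(X_t)+F(X_t'))I\{X_t\ne X_t'\}\big]\nonumber\\
&\lesssim\sqrt b\,\beta(m)^{1-1/p}\lesssim b^{1/2-q\lambda}\label{eq:couple}
\end{align}
and
\begin{equation}\label{eq:U}
\|U\|_2\le\Big(\sum_j\E(\nu_jF)^p\Big)^{1/p}\lesssim\Big(b^{-p/2}m^{p-1}\sum_t|w_t|^p\Big)^{1/p}\lesssim b^{-a}.
\end{equation}

By (T5), $\E\|\sum_jY_j\|_\delta\le2\E M_\delta$, where $M_\delta:=\E_\eps\|\sum_j\eps_jY_j\|_\delta$. To bound $M_\delta$, set
\[
d(f,g)^2:=\sum_jY_j(f-g)^2,\qquad D:=\sup_{f,g\in\Fc}\big|d(f,g)^2-\E[d(f,g)^2]\big|^{1/2}.
\]
Inequality \eqref{eq:var}, applied on each $I_j$, gives $\E[d(f,g)^2]\le C_0^2\|f-g\|_p^2$. With $\nu:=\sum_j\nu_j$ we therefore have the two bounds
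\[
d(f,g)\le C_0\|f-g\|_p+D,\qquad d(f,g)\le\nu|f-g| .
\]
By (T4), the first implies $\log\Nc(u,d)\lesssim1/u$ for $u>2D$. Since $\nu F\le bU$, the second implies $\log\Nc(u,d)\lesssim\log b+U/u$ for all $u>0$. Now (T6), applied with the $X_t'$ fixed, yields
\begin{equation}\label{eq:dudley}
M_\delta\lesssim\int_0^{2D}\sqrt{\log b+U/u}\,du+\int_{2D}^{2D+C_0\delta}\frac{du}{\sqrt u}
\lesssim D\sqrt{\log(2b)}+U+\sqrt\delta .
\end{equation}

The same inequality controls $D$. Since $|Y_j(f-g)|\le2U$, the two parts of (T5), followed by \eqref{eq:dudley}, the Cauchy--Schwarz inequality and \eqref{eq:U}, give
\[
\|D\|_2^2\le2\,\E\sup_{f,g}\Big|\sum_j\eps_jY_j(f-g)^2\Big|\le16\,\E[UM_{\delta_0}]
\lesssim b^{-a}\sqrt{\log(2b)}\,\|D\|_2+b^{-a}.
\]
Here $\|D\|_2$ is finite because $d\le2bU$. Solving the quadratic inequality gives $\|D\|_2\lesssim b^{-a/2}$, and then \eqref{eq:dudley} gives $\E M_\delta\lesssim\sqrt\delta+b^{-a/3}$. Together with \eqref{eq:couple}, this proves \eqref{eq:max} with $c=\min(a/3,\,q\lambda-1/2)$. The proof of (a) is complete.

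\medskip\noindent\textit{Proof of (b).}
Let $n$ be so large that $b\ge2L$. For ordinary blocks, $e_t:=1-N\mu_t/n$ lies in $[0,1]$ and vanishes for $L\le t\le N$. Since $\mu_t-n/b=(n/N)((L-1)/b-e_t)$, and these numbers sum to zero,
\begin{equation}\label{eq:bias}
B:=\Gh-\Gt=\frac{\sqrt{nL}}N\,(B_1-B_2),
\end{equation}
where
\[
B_1(f):=\frac{L-1}{b\sqrt L}\sum_{t=1}^b\bar f(X_t),\qquad B_2(f):=\frac1{\sqrt L}\sum_{t=1}^be_t\bar f(X_t).
\]
Recall that $0\in\Fc$, and apply \eqref{eq:max} with $\delta=\delta_0$ to the whole subset, to its first $L$ observations and to its last $L$ observations. This gives $\E\sup_f|B_1(f)|\lesssim\sqrt{L/b}$ and $\E\sup_f|B_2(f)|\lesssim1$. If $nL/b^2\to0$, it follows that $\E\sup_f|B(f)|\to0$, so $\Gh$ inherits (i) and (ii) from $\Gt$.

\medskip\noindent\textit{Proof of (c).}
Fix $f$ with $\sigma^2:=\E\GG(f)^2>0$, and suppose that $\Gh\weakP{J,S}\GG$. Then $\Gh(f)$ tends in law to $\GG(f)$ unconditionally. As $B(f)$ does not depend on $S$, statement (i) for $\Gt$ gives
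\[
\E e^{\mathrm iu\Gh(f)}=e^{-u^2\sigma^2/2}\,\E e^{\mathrm iuB(f)}+o(1),\qquad u\in\R .
\]
Hence $B(f)\to0$ in probability. If $nL/b^2$ stayed away from zero along a subsequence, then \eqref{eq:bias} would force $B_2(f)\to0$ in probability along it. We show that this is impossible.

For $t\le L$, each of the positions $t$ and $b+1-t$ lies in exactly $t$ of the $N$ possible full blocks. So $e_t$ and $e_{b+1-t}$ both equal $1-t/L+O(L/n)$. By \eqref{eq:var}, $B_2(f)$ is then within $o(1)$ in $L^2$ of
\[
\xi_n:=\sum_{t=1}^L\frac{1-t/L}{\sqrt L}\big(\bar f(X_t)+\bar f(X_{b+1-t})\big)
=\frac1L\sum_{k=1}^{L-1}\frac1{\sqrt L}\sum_{t=1}^k\big(\bar f(X_t)+\bar f(X_{b+1-t})\big).
\]
The covariances are absolutely summable, so the first expression gives $\E\xi_n^2\to2\sigma^2\int_0^1(1-x)^2dx=\frac23\sigma^2$. By (T2), the squares of $k^{-1/2}\sum_{t\le k}\bar f(X_t)$, $k\ge1$, are uniformly integrable. By the second expression, stationarity and Jensen's inequality, so are the $\xi_n^2$. Since $\sigma^2>0$, no subsequence of $\xi_n$ can tend to zero in probability. \hfill$\Box$

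\end{document}
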